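# Stage cost design and Hölder continuity of the value function in infinite horizon discrete-time optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stage costs $q(\sigma(x))+r(\rho(u))$ that ensure uniform cost controllability can be derived from controllability bounds, with much freedom in the $\mathcal K_\infty$ functions $q$ and $r$. We ask how much regularity of the optimal value function this freedom can provide. Consider the systems with Lipschitz constant $L>1$ whose Lipschitz state measure $\sigma$ can be steered to zero in $N+1$ steps, with bounded control energy and overshoot factor $A>1$. We show that the supremum of the Hölder exponents in $(0,1]$ achievable for all of them is
$$\min\Big\{1,\ \max_{k=1,2,\dots}\frac{\ln(1+k/N)}{\ln(AL^k)}\Big\}.$$
It is approached by staircase-shaped $q$, and power laws can be strictly worse. For exponential controllability, we give a sufficient and a necessary condition that coincide in the fast sampling limit. Finally, we present a polynomial system with nonlinear overshoot for which every pair $q,r$ yields uniform cost controllability, but none yields a locally Hölder continuous value function.

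## I. INTRODUCTION

When optimal control is used for stabilization, the stage cost can be chosen by the designer. The first requirement is that the infinite horizon value function be bounded in terms of the state. Fiedler and Trimpe [1], extending [2, Section 4.1], show that a cost $q(\sigma(x))+r(\rho(u))$ with this property exists exactly when the system is uniformly asymptotically controllable with bounded generalized energy. However, quantitative results on approximation and robustness also need a modulus of continuity of the value function. Can $q$ and $r$ be chosen to make it Lipschitz, or at least Hölder continuous?

For Lipschitz systems without inputs the answer is yes, by an argument of Massera [3]. For control systems, continuity of the value function is available under various hypotheses, see for example [4], [5]. Lipschitz and smooth control Lyapunov functions are constructed in [6], [7], but not as value functions of costs of the above form. Hölder exponents are known for discounted problems [8], [9], and Lipschitz continuity for switched linear systems that are stable under arbitrary switching [10]. In these last two settings, the relevant decay rate does not depend on the cost. In ours, changing $q$ changes the optimal trajectories, and a faster decay of $q$ at zero can make them slower. To our knowledge, the best regularity over all $q$ and $r$ has not been studied.

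For Lipschitz systems that are finite-time controllable with a linear overshoot bound, we determine the critical worst-case Hölder exponent exactly. Below it, an explicit stage cost works for all systems with the given bounds. Above it, a single finite-dimensional system defeats all $q$ and $r$ at once. The same methods give asymptotically matching conditions under exponential controllability. With nonlinear overshoot, all Hölder exponents can be lost, even for a polynomial system with three states.

**Outline** Section II contains the setting and Section III the controllability and regularity notions. Stage costs are designed in Section IV, and the limits of any design are established in Section V. The polynomial system is treated in Section VI, and Section VII lists what remains open.

## II. PRELIMINARIES

As in [1], we consider a system
$$x_+=f(x,u),\qquad f:X\times U\to X,\tag{1}$$
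with trajectories $\phi(n;x,u)$, a *state measure* $\sigma:X\to\mathbb R_{\ge0}$ and a *control measure* $\rho:U\to\mathbb R_{\ge0}$. Here $(X,d)$ is a metric space and $U$ a nonempty set. We write $\mathbb N=\{0,1,\dots\}$ and $\mathbb N_+=\mathbb N\setminus\{0\}$, and use the standard classes $\mathcal K_\infty$ and $\mathcal{KL}$.

An *additive stage cost* is a function
$$\ell(x,u)=q(\sigma(x))+r(\rho(u)),\qquad q,r\in\mathcal K_\infty.$$
For $n\in\mathbb N\cup\{\infty\}$, the total cost and the value function are
$$J_n(x,u)=\sum_{0\le l<n}\ell(\phi(l;x,u),u(l)),\qquad V(x)=\inf_{u\in U^{\mathbb N}}J_\infty(x,u).$$
The system is *uniformly cost controllable* (**UCC**) if there is $\bar\alpha\in\mathcal K_\infty$ such that every $x$ admits an input with $J_\infty(x,u)\le\bar\alpha(\sigma(x))$.

We need three standard facts, see [2], [11] and [12], respectively.

**Lemma 1.**

1. (Dynamic programming) $V(x)=\inf_u\,[J_n(x,u)+V(\phi(n;x,u))]$ for all $n\in\mathbb N$.
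2. (Sontag) For $\beta\in\mathcal{KL}$ and $\vartheta\in(0,1)$ there are $\gamma_1,\gamma_2\in\mathcal K_\infty$ with $\beta(s,n)\le\gamma_2(\vartheta^n\gamma_1(s))$.
3. (McShane) A real-valued Lipschitz function on a subset of a metric space extends to the whole space with the same Lipschitz constant.

## III. CONTROLLABILITY AND REGULARITY CONDITIONS

Throughout, $L>1$, $A>1$ and $h\in(0,1]$.

**Definition 1.** System (1) is *$L$-Lipschitz* if $\sigma$ is Lipschitz continuous and $d(f(x,u),f(x',u))\le L\,d(x,x')$ for all $x,x',u$.

**Definition 2.** $V$ is *$h$-Hölder* on a set if it is finite there and $|V(x)-V(x')|\le C\,d(x,x')^h$ holds on this set for some $C$. An additive stage cost is *$h$-regular* if the system is UCC and $V$ is $h$-Hölder on every set $\{\sigma\le R\}$.

For comparison, we first record Massera's argument in this language.

**Proposition 1.** Let $U$ be a singleton and $\rho=0$. If system (1) is $L$-Lipschitz and $\sigma(\phi(n;x,u))\le\beta(\sigma(x),n)$ for some $\beta\in\mathcal{KL}$, then there is a $1$-regular stage cost.

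*Proof.* Apply Sontag's lemma with $\vartheta=1/(2L)$ and set $q(s)=\int_0^s\gamma_2^{-1}(t)\,dt$. If $\sigma(x)=s$, the $n$-th stage cost is at most $\beta(s,0)\vartheta^n\gamma_1(s)$, which gives UCC. On $\{\sigma\le R\}$, the $n$-th stage cost has Lipschitz constant at most $\vartheta^n\gamma_1(R)\operatorname{Lip}(\sigma)L^n$ in $x$, and this is summable. ∎

This proof needs the bound $\beta$ along the trajectories that determine $V$. In the presence of inputs, optimal trajectories need not obey it.

**Definition 3.** System (1) is *controllable with profile* $(c_n)_{n\ge1}$ if there are $\eta,\gamma\in\mathcal K_\infty$ such that every $x\in X$ admits an input $u_x$ with
$$\sigma(\phi(n;x,u_x))\le c_n\sigma(x)\quad(n\ge1),\qquad\sum_{n\ge0}\eta(\rho(u_x(n)))\le\gamma(\sigma(x)).\tag{2}$$
In particular, it is

1. *finite-time controllable*, **FTC**$(A,N)$ with $N\in\mathbb N_+$, if $c_n=A$ for $n\le N$ and $c_n=0$ for $n>N$;
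2. *exponentially controllable*, **EC**$(A,\theta)$ with $\theta\in(0,1)$, if $c_n=A\theta^{n-1}$.

The energy bound in (2) is that of [1]. Finite-time and exponential profiles are the standard cases in [13], where they are imposed on the stage cost instead of $\sigma$.

For FTC$(A,N)$ we define
$$h^*(A,N,L)=\max_{k\in\mathbb N_+}\frac{\ln(1+k/N)}{\ln(AL^k)}.$$
The maximum exists since the terms are positive and tend to zero. For EC$(A,\theta)$ we define $\nu\in\mathbb N$ by $\theta^{-\nu}\le A<\theta^{-\nu-1}$.

## IV. DERIVING STAGE COSTS WITH HÖLDER CONTINUOUS VALUE FUNCTION

We start with a criterion for functions $q$ that are homogeneous under a single scaling factor.

**Proposition 2.** Let system (1) be $L$-Lipschitz and controllable with profile $(c_n)$. Let $k\in\mathbb N_+$, $B>1$ and $M>(BL^k)^h$. Suppose that $q\in\mathcal K_\infty$ is Lipschitz on $[1,B]$, that $q(1)=1$ and $q(Bs)=Mq(s)$ for all $s$, and that
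$$S:=\sum_{n\ge1}q(c_n)<D:=\frac{k}{M-1}.\tag{3}$$
Set $\varepsilon=(D-S)/\gamma(1)$ and $r=\varepsilon\,\eta\cdot(q\circ\gamma^{-1}\circ\eta)$. Then $q$ and $r$ define an $h$-regular stage cost.

*Proof.* Fix $R>0$. Below, $C$ denotes varying constants that depend only on $R$, the system and the data of the proposition.

Let $P=\ln M/\ln B>h$. Then
$$C^{-1}s^P\le q(s)\le Cs^P,\qquad|q(s)-q(t)|\le C|s-t|^h\max\{s,t\}^{P-h}.\tag{4}$$
Indeed, these inequalities are invariant under multiplication of the arguments by $B$, which proves the first pair. For the last one, we may assume $s\le t$ and $t\in[1,B]$. If $s\ge1/B$, use Lipschitz continuity of $q$ on $[1/B,B]$. Otherwise, use $t-s\ge1-1/B$.

**Step 1** We bound the cost of $u_x$. Let $s=\sigma(x)\le B^j$ with $j\in\mathbb Z$. Each term $\eta(\rho(u_x(n)))$ is at most $\gamma(s)$, so the total control cost is at most $\varepsilon\gamma(s)q(s)$. Hence
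$$J_\infty(x,u_x)\le q(s)+SM^j+\varepsilon\gamma(s)q(s).$$
For $s>0$ the smallest admissible $j$ satisfies $M^j\le Mq(s)$, and for $s=0$ the cost vanishes. This proves UCC with $\bar\alpha=(1+MS+\varepsilon\gamma)\,q$. Moreover, for integers $j\le0$,
$$\sigma(x)\le B^j\quad\Longrightarrow\quad V(x)\le q(\sigma(x))+DM^j.\tag{5}$$

**Step 2** We bound the tails of nearly optimal trajectories. Let $\sigma(x)\le R$, $\tau>0$ and $J_\infty(x,u)\le V(x)+\tau$. Write $x_n=\phi(n;x,u)$, $\sigma_n=\sigma(x_n)$ and
$$W_n=\sum_{l\ge n}\ell(x_l,u(l))-\tau.$$
Then $W_{n+1}\le W_n-q(\sigma_n)$, and dynamic programming gives $W_n\le V(x_n)$. By (5), if $\sigma_n\le B^j$ with $j\le0$, then $W_l\le DM^j$ for all $l>n$.

Suppose that $W_n\le DM^{j+1}$ with $j\le0$. If one of $\sigma_n,\dots,\sigma_{n+k-1}$ is at most $B^j$, then $W_{n+k}\le DM^j$. Otherwise,
$$W_{n+k}\le DM^{j+1}-kM^j=DM^j$$
as well. To start this recursion, let $T=\lceil\bar\alpha(R)\rceil$. Either $\sigma_n\le1$ for some $n<T$, or $W_T\le\bar\alpha(R)-T\le0$. In both cases $W_T\le D$. Thus $W_{T+ik}\le DM^{-i}$ for all $i\in\mathbb N$. With $\mu=B^{-1/k}$, we obtain
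$$q(\sigma_n)\le W_n+\tau\le C\mu^{Pn}+\tau\qquad(n\in\mathbb N).\tag{6}$$

**Step 3** Let also $\sigma(x')\le R$ and set $\delta=d(x,x')$. Since $V$ is bounded on $\{\sigma\le R\}$, we may assume $0<\delta<1$. Let $m$ be the least positive integer with $L^m\delta\ge\mu^m$, and use Step 2 with $\tau=\mu^{Pm}$. Apply the same input from $x'$, and call the resulting states and measures $x_n'$ and $\sigma_n'$.

For $n\le m$ we have $|\sigma_n'-\sigma_n|\le CL^n\delta\le C\mu^n$. Together with (4) and (6), this gives $\sigma_n,\sigma_n'\le C\mu^n$. In particular, $V(x_m')\le\bar\alpha(\sigma_m')\le C\mu^{Pm}$. The control costs of the first $m$ steps cancel, so
$$
\begin{aligned}
V(x')-V(x)&\le\sum_{n<m}\big(q(\sigma_n')-q(\sigma_n)\big)+V(x_m')+\tau\\
&\le C\delta^h\sum_{n<m}(L^h\mu^{P-h})^n+C\mu^{Pm}.
\end{aligned}
$$
The assumption $M>(BL^k)^h$ means $\mu^P<(\mu/L)^h$. Hence the geometric series converges, and $\mu^{Pm}\le(\mu/L)^{hm}\le\delta^h$. Exchanging $x$ and $x'$ completes the proof. ∎

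**Remark 1.** Comparing optimal tails with a controllability bound is a standard device in model predictive control, cf. [13]. The splitting in Step 3 is familiar from discounted problems, cf. [8], [9]. What makes the result sharp is that (5) is needed only on the levels $B^j$, so that the shape of $q$ between them can be optimized.

**Theorem 1.** Let system (1) be $L$-Lipschitz, and assume one of the following:

1. It is FTC$(A,N)$ and $h<h^*(A,N,L)$.
2. It is EC$(A,\theta)$ and $e\,h\,(\nu+1)(AL)^h\ln L\le1$.

Then there is an $h$-regular stage cost, which depends only on $h$, $L$, the profile, $\eta$ and $\gamma$.

*Proof.* Given $B>A$, $M>1$ and $0<\zeta<M-1$, let $q$ be affine on $[1,A]$ and on $[A,B]$ with
$$q(1)=1,\qquad q(A)=1+\zeta,\qquad q(B)=M.\tag{7}$$
Extend it by $q(Bs)=Mq(s)$ and $q(0)=0$. Then $q\in\mathcal K_\infty$, and it remains to choose parameters that satisfy Proposition 2.

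1) There is $k$ with $(AL^k)^h<1+k/N$. Choose $B>A$ and $M$ with $(BL^k)^h<M<1+k/N$. Then $S=(1+\zeta)N<k/(M-1)$ for small $\zeta$.

2) Put $N=\nu+1$ and $k=\lceil1/(h\ln L)\rceil$. Then
$$(AL^k)^h<e(AL)^h\le\frac1{Nh\ln L}\le\frac kN.$$
Choose $B\in(A,\theta^{-N})$ and $M$ with $(BL^k)^h<M<k/N$. For $iN<n\le(i+1)N$ we have $c_n\le AB^{-i}$. Hence $S\le(1+\zeta)NM/(M-1)$, and (3) holds for small $\zeta$. ∎

For $B$ close to $A$, the function (7) is a staircase. Each of its almost flat parts is just wide enough to contain one overshoot.

## V. A CONVERSE RESULT

To show that Theorem 1 leaves little room for improvement, we build a system that offers two options at every step. It can drift along a prescribed sequence of levels with zero input, or it can leave this sequence and incur the full overshoot.

For $b\in(0,1)$, let $\mathcal W_b$ be the set of nonincreasing, eventually zero sequences $w=(w_n)_{n\in\mathbb N}$ with values in $\{0,1,b,b^2,\dots\}$. Given $L_0\in(1,L)$, a profile and a function $q$, put
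$$\Delta(w,w')=\max_nL_0^{-n}|w_n-w_n'|,\qquad E(s)=\sum_{n\ge1}q(c_ns).$$
In this section, $\|\cdot\|$ is the maximum norm. We call a system *standard* if $X=\mathbb R^{n_x}$ with $d$ given by a weighted maximum norm, $U=\mathbb R$, $\sigma(x)=\|x\|$, $\rho(u)=|u|$, and $f$ is globally Lipschitz in $(x,u)$.

**Lemma 2.** Fix $b$, $L_0$ and an FTC or EC profile. There is a standard $L$-Lipschitz system, controllable with this profile, with states $x_w$, $w\in\mathcal W_b$, such that:

1. $\sigma(x_w)=w_0$ and $d(x_w,x_{w'})\le2\Delta(w,w')$.
2. For every additive stage cost, $V(x_w)\le\sum_nq(w_n)$, with equality if
$$\sum_{l>n}q(w_l)\le E(w_n)\qquad\text{for all }n\in\mathbb N.\tag{8}$$

*Proof.* **Step 1** For $m\in\mathbb N_+$, define $\Phi:\mathcal W_b\to\mathbb R^{m+1}$ by
$$\Phi_0(w)=w_0,\qquad\Phi_i(w)=\sum_{l\ge0}L_0^{-(i+lm)}w_{i+lm}\quad(1\le i\le m).$$
Put $\varepsilon_m=L_0^{-m}/((1-b)(1-L_0^{-1}))$. Choose $m$ so large that
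$$\varepsilon_m<1,\qquad L_0\frac{1+\varepsilon_m}{1-\varepsilon_m}\le L,\qquad L_0^{-1}\le1-L_0^{-m}.$$
The last condition gives $\|\Phi(w)\|=w_0$.

Let $w$ and $w'$ first differ at index $n_0$, and put $a=\max\{w_{n_0},w_{n_0}'\}$. Then $\Delta(w,w')\ge(1-b)aL_0^{-n_0}$, while $|w_n-w_n'|\le a$ for $n\ge n_0$. Hence the terms $L_0^{-n}|w_n-w_n'|$ with $n\ge n_0+m$ sum to at most $\varepsilon_m\Delta(w,w')$. The terms with $n_0\le n<n_0+m$ therefore include the largest one, and they enter distinct coordinates of $\Phi$. Thus
$$(1-\varepsilon_m)\Delta(w,w')\le\|\Phi(w)-\Phi(w')\|\le(1+\varepsilon_m)\Delta(w,w').$$

The shift $w^+=(w_1,w_2,\dots)$ increases $\Delta$ by a factor of at most $L_0$. So $\Phi(w)\mapsto\Phi(w^+)$ is well defined and has Lipschitz constant at most $L$. Applying McShane's theorem to each coordinate, we extend it to a map $F:\mathbb R^{m+1}\to\mathbb R^{m+1}$ with the same bound.

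**Step 2** Let $\operatorname{sat}_t$ clip each coordinate to $[-t,t]$. For the state $x=(z,y)$, define
$$
\begin{aligned}
z_+&=\operatorname{sat}_t(F(z)),\qquad t=\max\{L\|z\|-(L-1)|u|,\,0\},\\
y_+&=H\big(y,\ A\min\{|u|,\|z\|\}\big).
\end{aligned}
$$
In the FTC case, $y\in\mathbb R^N$ and $H(y,a)=(a,y_1,\dots,y_{N-1})$. In the EC case, $y\in\mathbb R$ and $H(y,a)=\max\{\theta|y|,a\}$. Let $d$ be induced by the norm $\max\{\|z\|,\|y\|/A\}$.

This system is standard. For fixed $u$, each coordinate of $z_+$ is the median of three functions of $z$ with Lipschitz constant $L$, and $\|y_+-y_+'\|\le A\,d(x,x')$. So the system is $L$-Lipschitz. The input $u(0)=L\|z\|/(L-1)$, followed by zeros, sends $z$ to zero and keeps it there. It satisfies (2) with $\eta(s)=s$ and $\gamma(s)=Ls/(L-1)$. Setting $x_w=(\Phi(w),0)$ gives the first claim.

**Step 3** If $z=\Phi(w)$ and $|u|\le w_0$, then $t\ge w_0\ge\|F(z)\|$, so $z_+=\Phi(w^+)$. Starting from $x_w$, the zero input therefore costs exactly $\sum_nq(w_n)$. Any input with $|u(n)|\le w_n$ for all $n$ costs at least as much.

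For any other input, let $n$ be the first time with $|u(n)|>w_n$. The state measure is at least $w_l$ at each time $l\le n$. Because of $y$, it is at least $c_lw_n$ at time $n+l$ for all $l\ge1$. The cost is thus at least $\sum_{l\le n}q(w_l)+E(w_n)$, and (8) gives the second claim. ∎

**Theorem 2.** Consider one of the following cases:

1. The profile is FTC$(A,N)$ and $h>h^*(A,N,L)$.
2. The profile is EC$(A,\theta)$ and $e\,h\,\nu(A\theta)^h\ln L\ge1$.

Then there is a standard $L$-Lipschitz system, controllable with this profile, that has no $h$-regular stage cost. More precisely, for every additive stage cost and every $R>0$, there is a compact subset of $\{0<\sigma\le R\}$ on which $V$ is not $h$-Hölder.

*Proof.* **Step 1** We fix the system. In case 1, let $b=1/A$. Since $h^*(A,N,L_0)\le h^*(A,N,L)\ln L/\ln L_0$, we can choose $L_0\in(1,L)$ with $h_0:=h^*(A,N,L_0)<h$. Then
$$1+k/N\le(AL_0^k)^{h_0}\qquad(k\in\mathbb N).\tag{9}$$
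In case 2, let $b=\theta$. Here $\nu\ge1$ and $A\theta<\theta^{-\nu}$, so we can choose $h_0\in(0,h)$ and $L_0\in(1,L)$ with $e\,h_0\nu\,\theta^{-\nu h_0}\ln L_0\ge1$. Applying $\ln s\le s-1$ to $s=h_0\nu t\ln L_0$ gives
$$\ln t\le h_0\nu\big(t\ln L_0+\ln(1/\theta)\big)\qquad(t>0).\tag{10}$$
In both cases, take the system from Lemma 2.

Now let an additive stage cost and $R$ be given, and fix $i\in\mathbb N$ with $b^i\le R$. Write $q_j=q(b^j)$ and $E_j=E(b^j)$ for $j\in\mathbb Z$. If $E_i=\infty$, then any finite repetition of $b^i$ satisfies (8). In that case $V$ is unbounded on $\{\sigma=b^i\}$, and we are done. Otherwise, the $E_j$ are finite and decrease to zero.

**Step 2** We construct a slow drift. For $J>i$, put $v_{J+1}=0$. For $j=J,J-1,\dots,i$, let $k_j\in\mathbb N$ be minimal with
$$v_j:=v_{j+1}+k_jq_j>E_j.$$
Let $w$ consist of $k_i$ copies of $b^i$, then $k_{i+1}$ copies of $b^{i+1}$, and so on up to $k_J\ge1$ copies of $b^J$, followed by zeros. The cost remaining after an entry $b^j$ is at most $v_j-q_j\le E_j$, by minimality. Hence $w$ satisfies (8).

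Let $w'$ arise from $w$ by replacing the entries $b^J$ with zeros, and put $n=k_i+\dots+k_{J-1}$. Lemma 2 gives
$$V(x_w)-V(x_{w'})\ge v_J,\qquad d(x_w,x_{w'})\le2\delta_J,\qquad\delta_J:=b^JL_0^{-n}.$$
If $w_0=b^j$, then $E_i<v_i=v_j\le E_j+q_j$. This bounds $j$ by some $j_1$ independent of $J$. For $J>j_1$, both states therefore lie in the compact set $\{b^{j_1}\le\sigma\le b^i\}$. Since $\delta_J\to0$ and $h_0<h$, it suffices to find $c>0$, independent of $J$, with
$$v_J\ge c\,\delta_J^{h_0}.\tag{11}$$

**Step 3** In case 1, we have $v_{j+1}>E_{j+1}=Nq_j$ for $i\le j<J$. By (9),
$$v_j\le(1+k_j/N)\,v_{j+1}\le(AL_0^{k_j})^{h_0}v_{j+1}.$$
Multiplying these inequalities gives $E_i<v_i\le(A^JL_0^n)^{h_0}v_J$, which is (11).

**Step 4** In case 2, put $o_j=v_j-E_j>0$. We have $o_j\le q_j$ for $i\le j\le J$. This follows from minimality if $k_j\ge1$, and inductively from $o_j\le o_{j+1}\le q_{j+1}$ if $k_j=0$. Furthermore, $E_j-E_{j+1}=q(A\theta^j)\ge q_{j-\nu}$. For $i\le j<J$ we get
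$$k_j=\frac{E_j-E_{j+1}+o_j-o_{j+1}}{q_j}\ge\frac{q_{j-\nu}}{q_j}+\frac{o_j}{q_j}-\frac{o_{j+1}}{q_{j+1}}.$$
Hence $\sum_{j=i}^{J-1}q_{j-\nu}/q_j\le n+1$. On the other hand, $q_{J-\nu}\le E_J<v_J$, so
$$\sum_{j=i}^{J-1}\ln\frac{q_{j-\nu}}{q_j}=\sum_{l=1}^{\nu}\ln\frac{q_{i-l}}{q_{J-l}}\ge\nu\ln\frac{q_i}{v_J}.$$
Summing (10) over $t=q_{j-\nu}/q_j$ now yields
$$\ln(q_i/v_J)\le h_0\big((n+1)\ln L_0+J\ln(1/\theta)\big).$$
This is (11) with $c=q_iL_0^{-h_0}$. ∎

**Corollary 1.** The supremum of all $h\in(0,1]$ such that every $L$-Lipschitz FTC$(A,N)$ system has an $h$-regular stage cost equals $\min\{1,h^*(A,N,L)\}$.

For instance, $N=1$ and $A=L=2$ give $\ln3/\ln8\approx0.53$. The cost in Theorem 2 may be tailored to $f$, whereas the cost in Theorem 1 uses only the bounds. In the worst case, knowing the dynamics therefore does not improve the critical exponent.

**Remark 2.** For $\nu\ge1$, the two conditions for exponential controllability differ by the factor $(1+1/\nu)(L/\theta)^h$. Let $\theta=e^{-\omega T}$ and $L=e^{\lambda T}$, with $A$ and the rates $\omega,\lambda>0$ fixed. As the sampling period $T$ tends to zero, both left-hand sides converge to $e\,hA^h(\ln A)\lambda/\omega$. So for small $T$, a $1$-regular cost exists throughout the class if $\omega>e\lambda A\ln A$, and can fail to exist if $\omega<e\lambda A\ln A$.

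**Example 1.** The staircase cannot be replaced by a power law. Let $N=1$ and $A=L=1.4$. Since $AL<2$, every system in this class has a $1$-regular cost. One can take $k=1$, $B=1.41$, $M=1.98$ and $\zeta=0.01$ in (7).

Now let $q(s)=as^p$ with $a,p>0$, and let $r\in\mathcal K_\infty$ be arbitrary. Use Lemma 2 with $b^{-p}=1+A^{-p}$. The sequences $(1,b,\dots,b^n,0,\dots)$ satisfy (8), because $b^p/(1-b^p)=A^p$. Removing the last nonzero entry lowers $V$ by at least $ab^{pn}$ and moves the state by at most $2(b/L_0)^n$. So $V$ can be $h$-Hölder on $\{\sigma=1\}$ only if
$$\frac1h\ge\frac1p+\frac{\ln L_0}{\ln(1+A^{-p})}.$$
With $t=A^p>1$, the right-hand side tends, as $L_0\to L$, to
$$\ln A\Big(\frac1{\ln t}+\frac1{\ln(1+1/t)}\Big)\ge\ln A\Big(\frac1{t-1}+t\Big)\ge3\ln1.4>1.$$
Hence every power law fails to be $1$-regular for some system in the class.

## VI. A POLYNOMIAL SYSTEM WITHOUT REGULAR STAGE COSTS

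For both profiles, Theorem 1 provides some positive Hölder exponent. The controllability notion of [1] also allows overshoots that are nonlinear in $\sigma(x)$, and then no exponent need exist. Consider $X=\mathbb R^3$ and $U=\mathbb R^2$, with $d$, $\sigma$ and $\rho$ given by the Euclidean norm $|\cdot|$, and
$$f(x,u)=\big(x_1-x_2,\ \ 2x_2+x_3^2(x_3^4-x_1)-u_1^2,\ \ u_2\big).\tag{12}$$

**Theorem 3.** System (12) can be steered to the origin in three steps, by inputs that depend continuously on the initial state and vanish at the origin. It is UCC for every additive stage cost. However, for every such cost, every $h\in(0,1]$ and every $R>0$, the value function is not $h$-Hölder on the sphere $\{|x|=R\}$.

*Proof.* Write $\pi(x)=(x_1-x_2,\ 2x_2+x_3^2(x_3^4-x_1))$, and denote trajectories by $x(n)$.

**Step 1** Given $x(0)=x$, let $\xi=\pi(x)$ and define
$$a_1=\xi_1-3\xi_2,\qquad a_2=2(\xi_2-\xi_1),$$
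$$t_1=|\xi_1|^{1/4}+|a_1|^{1/6},\qquad t_2=|\xi_1-\xi_2|^{1/4}+|a_2|^{1/6}.$$
Choose $u(0)=(0,t_1)$, $u_2(1)=t_2$ and $u_2(2)=0$. Then $x_1(1)=\xi_1$ and $x_1(2)=\xi_1-\xi_2$, so $t_n^2(t_n^4-x_1(n))\ge|a_n|$ for $n=1,2$. We can therefore set
$$u_1(n)=\big(t_n^2(t_n^4-x_1(n))-a_n\big)^{1/2}\qquad(n=1,2).$$
This gives $x_2(n+1)=2x_2(n)+a_n$, hence $x_2(2)=\xi_1-\xi_2$ and $x(3)=0$. With zero input afterwards, the total cost is continuous in $x$ and vanishes at $x=0$. It is thus bounded by a $\mathcal K_\infty$ function of $|x|$, which proves UCC.

**Step 2** By dynamic programming, $V(x)=q(|x|)+G(\pi(x))$, where
$$G(\xi)=\inf_{u\in\mathbb R^2}\big[r(|u|)+V(\xi_1,\xi_2-u_1^2,u_2)\big],\qquad G(0)=0.$$
The map $\pi$ vanishes on the curve
$$x_1=x_2=-\frac{t^6}{2-t^2},\qquad x_3=t,\qquad0<t<\sqrt2.$$
There, its Jacobian with respect to $(x_1,x_2)$ has determinant $2-t^2\ne0$, so the kernel of $D\pi$ is the tangent line of the curve. Along the curve, $|x|$ runs through $(0,\infty)$ with positive derivative. The curve thus crosses every sphere $\{|x|=R\}$ transversally, and the restriction of $\pi$ to the sphere is a local diffeomorphism at the crossing.

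Suppose that $V$ is $h$-Hölder on one of these spheres. Then $G$ is $h$-Hölder near $0$, say with constant $K>0$.

**Step 3** Let $g=q+r$, $0<s\le1/2$, $y=s^4$, $m\in\mathbb N_+$ and $z=y/(2^m-1)$. We claim that
$$G(y,0)\ge g(s),\qquad G(y,z)\le m\,g(s^{3/2}).\tag{13}$$
For the first bound, consider any trajectory with $x(1)=(y,-u_1(0)^2,u_2(0))$. As long as $x_3^4\le y$, the dynamics preserve the inequalities $x_1\ge y$ and $x_2\le0$. A trajectory of finite cost converges to zero, so $|x_3(n)|=|u_2(n-1)|>s$ for some $n\ge1$. This alone costs at least $q(s)+r(s)$.

For the second bound, use zero inputs before time $m$. Then
$$x(n)=\big(y-(2^{n-1}-1)z,\ 2^{n-1}z,\ 0\big)\qquad(1\le n\le m),$$
and $u(m)=(\sqrt{2^mz},0)$ gives $x(m+1)=0$. These $m$ states have norm at most $2y$, and $|u(m)|\le\sqrt{2y}$. Since $2y\le\sqrt{2y}\le s^{3/2}$, the claim follows.

**Step 4** We have $z\le\min\{y,2^{-m}\}$. For all sufficiently small $s$ and all $m\in\mathbb N_+$, Steps 2 and 3 therefore give
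$$g(s)\le Ks^{4h},\qquad g(s)\le m\,g(s^{3/2})+K2^{-hm}.$$
Put $\psi(s)=\ln(2K/g(s))$. The first inequality implies $\psi(s)\ge4h\ln(1/s)$. In the second, choose $m=\lceil\psi(s)/(h\ln2)\rceil$, so that $K2^{-hm}\le g(s)/2$. Then
$$\psi(s^{3/2})\le\psi(s)+\ln(2m)\le\tfrac54\psi(s)$$
for all $s\le s_0$, with some $s_0\in(0,1)$. Iterating along $s_j=s_0^{(3/2)^j}$ yields
$$4h\,(3/2)^j\ln(1/s_0)\le\psi(s_j)\le(5/4)^j\psi(s_0),$$
which is impossible for large $j$. ∎

**Remark 3.** Other norms and moderate interaction terms do not restore regularity at the origin. Suppose that $\ell(x,u)\ge q(|x|)+r(|u|)$ everywhere, and that $\ell(x,u)\le C\big(q(C|x|)+r(C|u|)\big)$ near $(0,0)$. For small $s$, the argument of Step 3 gives $V(y,0,0)\ge g(s)$ and $V(y,z,0)\le Cm\,g(s^{3/2})$. Step 4, with $\ln(2Cm)$ in place of $\ln(2m)$, shows that $V$ is not Hölder on any neighborhood of the origin. This covers the interaction terms of [1, Proposition 2] for the choices $q=\gamma_2^{-1}$ and $r=\eta$ of that paper.

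## VII. CONCLUSION

For Lipschitz systems that are uniformly asymptotically stable and have no inputs, a suitable additive stage cost makes the value function Lipschitz on sublevel sets. We have shown that this fails for optimal control. Under finite-time controllability with linear overshoot, the critical worst-case exponent is $\min\{1,h^*\}$, and staircase costs approach it. With nonlinear overshoot, every additive cost can be admissible while none gives a Hölder continuous value function.

Three points remain open. We do not decide whether the critical exponent is attained when $h^*\le1$. For exponential controllability, our conditions match only in the fast sampling limit. Finally, the dimension of the system in Theorem 2 grows as $h$ approaches $h^*$, so better exponents may be possible in a fixed dimension.
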